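# Testing a New Factor Against a Weak Zoo

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a new asset pricing factor can be tested against a large set of existing ones. Bounded variances force a large factor zoo to be weakly identified. In particular, the assumptions behind the double-selection test of Feng, Giglio and Xiu (2020) can hold together only with $o(T^{1/4})$ controls, where $T$ is the sample length. We construct a confidence set that requires no identification of the controls, no sparsity and no correctly specified pricing model. Its length adapts to the unknown sparsity of the discount factor and the unknown size of the pricing errors. A lower bound matches this length up to a logarithm, and up to constants when the dimensions grow as powers of $T$. With $p$ dense controls and exact pricing, the optimal rate is $T^{-1/2}+(p/T^2)^{1/3}$.

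## 1 Introduction

A proposed factor matters only if it helps to price assets beyond the factors already known. Feng, Giglio and Xiu (2020, henceforth FGX) reduce this question to inference on the loading $\lambda_g$ of the new factor in the stochastic discount factor (SDF), given $p$ controls. Their test rests on three premises. Few controls enter the SDF, few are needed to explain exposures to the new factor, and exposures to the controls are well conditioned.

The first premise is disputed (Kozak, Nagel and Santosh, 2020). We show that the third cannot hold in a large zoo, because returns have too little variance to covary strongly with many factors in distinct directions. The FGX theory therefore leaves the high-dimensional question open.

We answer that question for arbitrarily weak controls, with three conclusions.

1. Sparsity of the SDF is unnecessary for validity. One confidence set has correct coverage for every vector of expected returns, and it shortens at the optimal rate when a sparse SDF fits well.
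2. Sparsity of the SDF is necessary for the usual power. No test attains the rate $T^{-1/2}$ if the SDF may contain many more than $\sqrt T$ factors.
3. Sparsity of the relation between new and old exposures can be dropped at a price that we compute. When $p\asymp T$, a test that assumes no sparsity at all attains $T^{-1/2}$ whenever the SDF happens to have at most about $T^{1/3}/\log T$ terms.

Our paper relates to three literatures. The first concerns two-pass regressions. Kleibergen (2009), Anatolyev and Mikusheva (2022) and Giglio, Xiu and Zhang (2025) study weak factors when the pricing model has a fixed number of factors. Borri et al. (2026) allow many factors and an approximately sparse SDF. Our ridge step borrows the split-sample instruments of Jegadeesh et al. (2019) and Anatolyev and Mikusheva (2022).

The second concerns functionals of weakly identified parameters. The closest results are those of Bennett et al. (2023a,b), and our bound on $\chi$ below is a version of their strong identification condition. Under that condition they require a critical radius of $o(T^{-1/3})$, which for $s$-sparse classes corresponds to $s\log p=o(T^{1/3})$. Shen et al. (2026) extend their approach to misspecified models under source conditions. These papers treat more general operators. We exploit the bounded average variance of returns to reach $s\log p=o(T^{1/2})$, prove this threshold sharp, and find the rate beyond it.

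The third concerns high-dimensional regression, where the answers are different. There, honest intervals generally cannot adapt to sparsity (Cai and Guo, 2017), while a sparse projection of the regressor of interest can compensate for dense coefficients (Bradic, Fan and Zhu, 2022). Here adaptation to SDF sparsity is free, and no such compensation occurs. Our lower bound combines sparse mixtures, as in Ingster, Tsybakov and Verzelen (2010), with the difficulty of locating a weak singular vector, as in Cai and Zhang (2018).

Section 2 presents the method and results. Section 3 concludes. The appendix contains the proofs.

## 2 Methodology

### 2.1 Model Setup

We observe $T$ periods of returns $R_t$ on $n$ assets, a scalar new factor $g_t$, and $p$ controls $h_t$. Write $v_t=(g_t,h_t^\top)^\top$. The factors need not be traded, and their means are unrestricted.

Let $r_t$ be $R_t$ minus its cross-sectional mean, divided by $\sqrt n$. This removes the zero-beta rate and turns Euclidean norms into cross-sectional root mean squares. Put $\mu=\mathrm E r_t$, $C_g=\mathrm{Cov}(r_t,g_t)$ and $C_h=\mathrm{Cov}(r_t,h_t)$. Define $e$ and $\lambda_g$ by

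$$C_g=C_h\chi+e,\qquad C_h^\top e=0,\qquad e^\top\mu=\lambda_g\|e\|^2. \tag{1}$$

If $e\ne0$, then $\lambda_g$ is the coefficient on $C_g$ in the population regression of $\mu$ on $(C_g,C_h)$. It is the SDF loading whenever an SDF linear in $v_t$ prices the assets. If $e=0$, every real $\lambda_g$ satisfies (1).

Fix a known constant $K\ge4$. Assumption A.1 in the appendix requires independent sub-Gaussian observations with bounded $\mathrm{Tr}\,\mathrm{Var}(r_t)$ and $\|\mathrm{Var}(v_t)\|$. It allows arbitrary cross-sectional correlation of returns.

**Definition 1.** Let $s,k\in\{1,\dots,p\}$ and $\nu\in[0,1]$.

- $\mathcal M(k)$ contains the distributions satisfying Assumption A.1 for which (1) holds with some $\chi$ such that $\|\chi\|_0\le k$ and $\|\chi\|\le K$.
- $\mathcal P(s,k,\nu)$ contains the members of $\mathcal M(k)$ with $\|e\|\ge1/K$, $|\lambda_g|\le K$, and $\|\mu-C_g\lambda_g-C_h\lambda_h\|\le\nu$ for some $\lambda_h$ such that $\|\lambda_h\|_0\le s$ and $\|\lambda_h\|\le K$.

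We require validity over $\mathcal M(k)$, which leaves $\mu$ unrestricted and allows a useless or redundant new factor. The choice $k=p$ imposes no sparsity. We measure power over $\mathcal P(s,k,\nu)$, whose lower bound on $\|e\|$ is also imposed by FGX. Neither class restricts the rank or the small singular values of $C_h$.

### 2.2 Challenges with Double Selection

Let $\phi_{\min}(m)[A]$ be the minimum of $x^\top Ax$ over unit vectors with at most $m$ nonzero entries. Let $\Gamma=\mathrm{Cov}(R_t,h_t)$, with sample version $\widehat\Gamma$. Assumption B.3 in the January 2019 Internet Appendix of FGX implies that, for some $l_n\to\infty$ and $K_1>0$,

$$\phi_{\min}(l_ns)\big[n^{-1}\widehat\Gamma^\top\widehat\Gamma\big]\ge K_1\quad\text{with probability approaching one}, \tag{2}$$

where $s$ is their sparsity bound. Their model is $R_t=\mathrm ER_t+\beta(v_t-\mathrm Ev_t)+u_t$, with $u_t$ uncorrelated with $v_t$. Writing $\ell=\log(n\vee p\vee T)$, they also use the following conditions.

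- **(a)** The entries of $\mathrm{Var}(v_t)$, $\mathrm{Var}(u_t)$ and $\mathrm{Cov}(R_t,v_t)$ are bounded, and the rows of $\beta$ have $\ell_1$ norm $O(s)$. See their Assumption B.5 and (B.20).
- **(b)** The sample covariance matrices of $v_t$ and $u_t$ have maximal entrywise error $O_p(\sqrt{\ell/T})$. See their Assumption B.4.
- **(c)** $s^2\ell/\sqrt T\to0$, which their remainder bounds require.

**Theorem 1.** *For any distribution with finite variances and any $m\le p$,*

$$\phi_{\min}(m)\big[n^{-1}\Gamma^\top\Gamma\big]\le\frac1m\Big(\frac1n\sum_i\mathrm{Var}(R_{it})\Big)\max_j\mathrm{Var}(h_{jt}). \tag{3}$$

*Moreover, (a)–(c) and (2) together imply $p=O(s)=o(T^{1/4})$.*

Inequality (3) is elementary, and it echoes the principle that only a few factors can be pervasive (Chamberlain and Rothschild, 1983). It does not contradict the empirical findings of FGX. It shows that their assumptions exclude the large zoos to which the test is applied.

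### 2.3 Two-Pass Regression with Out-of-Sample Hedging

For any trial loadings $(l,\theta)$, the pricing error $\alpha(l,\theta)=\mu-C_gl-C_h\theta$ satisfies

$$e^\top\alpha(l,\theta)=(\lambda_g-l)\|e\|^2. \tag{4}$$

The variance bound that causes Theorem 1 now helps. For bounded loadings, a fresh sample reveals the whole vector $\alpha(l,\theta)$ with error of order $T^{-1/2}$, whatever $n$ and $p$ are. We therefore look for a small pricing error $y$, and for an estimator of $e^\top y$ whose error is proportional to $\|y\|$.

Define

$$\delta_d=\sqrt{\frac{d\log(3p/d)}T},\qquad \zeta=\frac{\sqrt p}{T},\qquad \omega=T^{-1/4}+\min\{\delta_k,\zeta^{1/3}\}.$$

Let $|\cdot|_d$ be the norm whose unit ball is the convex hull of the $d$-sparse unit vectors (Argyriou, Foygel and Srebro, 2012). It satisfies $\|\theta\|\le|\theta|_d$, with equality if $\|\theta\|_0\le d$.

Split the sample into a fixed number of folds, each of length proportional to $T$. Hats and bars denote sample covariances and means within a fold, and superscripts distinguish folds. Different steps below use different folds. From any two folds we can form the ridge matrix

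$$G_\rho=\big(I+\rho^{-2}\widehat C_h^{(1)}\widehat C_h^{(2)\top}\big)^{-1}.$$

Undefined inverses and ratios are set to zero.

**Step 1: Hedging.** Take $\rho=M\omega$ for a large constant $M$. We construct a map $F$ such that $F(y)$ estimates $e^\top y$.

If $\zeta^{1/3}\le\delta_k$, set $F(y)=\widehat C_g^{(1)\top}G_\rho y$.

Otherwise, take one fold, labeled $0$. Divide another into pieces $j=1,\dots,J=\lceil\log_2T\rceil$, with lengths proportional to $T/j^2$. Starting from $w_1=y$, compute

$$\theta_j\in\arg\min_\theta\big\{\|w_j-\widehat C_h^{(0)}\theta\|^2+\rho^2|\theta|_k^2\big\},$$

$$u_j=w_j-\widehat C_h^{(0)}\theta_j,\qquad w_{j+1}=\big(\widehat C_h^{(0)}-\widehat C_h^{(j)}\big)\theta_j, \tag{5}$$

and set $F(y)=\widehat C_g^{(0)\top}\sum_{j\le J}u_j$. Each round measures on fresh data how much of the previous fit was noise, and then fits that part again. This is a statistical form of iterative refinement, with a purpose similar to the higher-order corrections of Robins et al. (2008).

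In both cases, estimate $\|e\|^2$ by $D=F(\widehat C_g)$, with the argument taken from a separate fold.

**Step 2: Pricing.** We produce two triples $(l,y,\sigma)$, each consisting of a trial loading, a pricing error and a measure of its size.

*Selection.* For each $d\le p$ that is a power of two or equals $p$, minimize $\|\bar r-\widehat C_gl-\widehat C_h\theta\|$ over $|l|\le K$ and $|\theta|_d\le K$. Let $(l_S,\theta_S)$ be the candidate with the smallest pricing error on a second fold. On a third fold, compute

$$y_S=\bar r-\widehat C_gl_S-\widehat C_h\theta_S,\qquad \sigma_S=\|y_S\|.$$

*Ridge.* Using a separate copy of Step 1 and a separate fold for $\bar r$, let $l_R$ be $F(\bar r)/D$ truncated to $[-K,K]$. On a new fold, compute $y_0=\bar r-\widehat C_gl_R$. With two further folds and $\rho'=M(\omega+\sqrt{\zeta/\omega})$, set

$$y_R=G_{\rho'}y_0,\qquad \sigma_R=|y_0^\top y_R|^{1/2}.$$

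**Step 3: Inversion.** In the manner of Anderson and Rubin (1949), and for a constant $L$, let

$$\mathcal C=\bigcap_{i\in\{S,R\}}\Big\{\lambda:\ |F(y_i)-(\lambda-l_i)D|\le L\big(T^{-1/2}+\omega\sigma_i+\omega|\lambda-l_i|\big)\Big\}. \tag{6}$$

All fits are convex programs or linear systems. The procedure uses neither $s$ nor $\nu$.

### 2.4 Statistical Inference

The rate that governs the problem is

$$\boxed{\ \psi=T^{-1/2}+\omega\Big(\nu+\min\big\{1,\ \delta_s,\ \sqrt{\zeta/\omega}\big\}\Big).\ } \tag{7}$$

**Theorem 2.** *For each $\gamma\in(0,1)$ there are constants $M,L,A,c>0$, depending only on $K$ and $\gamma$, such that the following hold whenever $\omega\le c$.*

*(i) For every $P\in\mathcal M(k)$ and every $\lambda_g$ satisfying (1), $P(\lambda_g\in\mathcal C)\ge1-\gamma$.*

*(ii) For every $s$, $\nu$ and $P\in\mathcal P(s,k,\nu)$,*

$$P\big(\lambda_g\in\mathcal C\subseteq[\lambda_g-A\psi,\lambda_g+A\psi]\big)\ge1-\gamma.$$

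Rejecting when $0\notin\mathcal C$ thus detects loadings larger than $A\psi$. The next result shows that no test does better. Let $\psi_0$ be (7) with $\delta_d$ replaced by $\sqrt{d/T}$ throughout, including in $\omega$. Then $\psi_0\le\psi\le\psi_0\log(3p)$.

**Theorem 3.** *Let $n\ge3$, $p\ge2$ and $\gamma\in(0,1/3)$. There is $c>0$, depending only on $\gamma$, with the following property whenever $\omega\le c$. Any test of size at most $\gamma$ on $\{P\in\mathcal P(s,k,\nu):\lambda_g=0,\ \chi=0\}$ has power at most $2\gamma$ at some $P\in\mathcal P(s,k,\nu)$ with $\lambda_g\ge c\psi_0$.*

*If each of $p,s,k$ has the order of a positive power of $T$, and $\omega\to0$, the same holds with $\psi$ in place of $\psi_0$ for all large $T$. In that case $c$ also depends on these sequences.*

For such sequences, $\psi$ is the exact minimax order, logarithms included. It does not depend on $n$. When $s=k=p$ and $\nu=0$, both $\psi$ and $\psi_0$ have order $T^{-1/2}+(p/T^2)^{1/3}$.

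The rate is parametric exactly when

$$\omega(\nu+\delta_s)\lesssim T^{-1/2}. \tag{8}$$

To see this, note that $\omega\ge T^{-1/4}$. Hence $\sqrt{\zeta\omega}\lesssim T^{-1/2}$ forces $p\lesssim\sqrt T$, in which case $\omega\delta_s\lesssim T^{-1/2}$ already. Table 1 illustrates the result.

**Table 1: Optimal Inference When $p\asymp T$**

| | Sparse $\chi$ ($k\log T\lesssim\sqrt T$) | Dense $\chi$ ($k=p$) |
|---|---|---|
| Condition for rate $T^{-1/2}$ ($\nu=0$) | $s\log T\lesssim T^{1/2}$ | $s\log T\lesssim T^{1/3}$ |
| Rate for a dense SDF ($s=p$, $\nu=0$) | $T^{-3/8}$ | $T^{-1/3}$ |
| Rate under misspecification ($\nu=1$) | $T^{-1/4}$ | $T^{-1/6}$ |

Adaptation to $k$ is impossible. The proof of Theorem 3 shows that a confidence set valid over $\mathcal P(s,k,\nu)$ has diameter at least $c\psi_0$, with probability at least $1-3\gamma$, at some distribution with $\chi=0$.

Inside the region (8), an ordinary $t$-test is available, using the batching idea of Ibragimov and Müller (2010). Fix $B\ge2$. Compute $y_S$ on $B$ separate folds of equal length, obtaining $y_1,\dots,y_B$, and set $\widehat\lambda_b=l_S+F(y_b)/D$. Let $\widehat\lambda$ and $\widehat V$ be the mean and the unbiased sample variance of these $B$ numbers.

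**Theorem 4.** *Consider any sequence of distributions in $\mathcal P(s,k,\nu)$ with $\omega(\nu+\delta_s)=o(T^{-1/2})$. In Step 1, choose $\rho$ so that $\rho/\omega\to\infty$ and $\rho(\nu+\delta_s)=o(T^{-1/2})$. Suppose that the variance of $e^\top(r_t-\mu)\{1-\lambda^\top(v_t-\mathrm Ev_t)\}$ is bounded away from zero over $\|\lambda\|\le2K$, as is automatic for Gaussian data. Then $\widehat\lambda-\lambda_g=O_p(T^{-1/2})$, $\widehat V=O_p(T^{-1})$, and*

$$\sqrt{B/\widehat V}\,\big(\widehat\lambda-\lambda_g\big)\xrightarrow{\mathcal L}t_{B-1}.$$

## 3 Conclusion

A large factor zoo is necessarily weak, yet a new factor can still be tested against it. The researcher need not decide in advance whether the SDF is sparse. Out-of-sample pricing errors determine the precision that can be claimed, and (7) is the best rate available.

The results have limits. They assume independent observations and a bounded factor covariance matrix, whereas FGX allow serial dependence and bound that matrix only entrywise. FGX also allow $e$ to be only approximately orthogonal to $C_h$. The remark at the end of the appendix partly relaxes the last two restrictions. Optimality is proved for $\|e\|$ bounded away from zero, and a logarithmic gap may remain when the dimensions are not powers of $T$. Finally, the lower bound uses an omitted common factor for which the controls are weak proxies. Our classes allow this structure, which Kleibergen and Zhan (2015) document empirically. Smaller classes that exclude it may permit faster rates.

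## Appendix A Technical Details and Proofs

### A.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_0$ for the number of nonzero entries. Within a fold, $N=\widehat C_h-C_h$ and $N_g=\widehat C_g-C_g$.

In the lemmas and the proof of Theorem 2, fix $\varepsilon>0$. An event has *high probability* if its complement has probability at most an absolute multiple of $\varepsilon$. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $K$ and $\varepsilon$, and $X\lesssim_pY$ if this holds with high probability. The constant $M$ is sufficiently large and $\omega$ is sufficiently small, both in terms of $K$ and $\varepsilon$. In particular, $T$ is large.

### A.2 Technical Assumptions

**Assumption A.1 (Moments).** *The vectors $(r_t,v_t)$ are independent and identically distributed, with $\mathrm{Tr}\,\mathrm{Var}(r_t)\le K$ and $\|\mathrm{Var}(v_t)\|\le K$. Every centered linear combination of their entries has sub-Gaussian norm at most $K$ times its standard deviation.*

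We use the Bernstein inequality of Pinelis and Sakhanenko (1986). If $\xi_1,\dots,\xi_m$ are independent centered vectors in a Hilbert space, and $\mathrm E\|\xi_t\|^q\le q!\,b^q/2$ for all integers $q\ge2$, then

$$P\Big(\Big\|m^{-1}\sum_t\xi_t\Big\|\ge x\Big)\le2\exp\Big(-\frac{mx^2}{2(b^2+bx)}\Big). \tag{A.1}$$

### A.3 Proof of Main Theorems

*Proof of Theorem 1.* The bound (3) is trivial if $m>n$. Otherwise, take any set $I$ of $m$ controls. Let $\tau_j,a_j,b_j$ be the singular values and the left and right singular vectors of $\mathrm{Cov}(R_t,h_{I,t})$. By Cauchy–Schwarz and orthonormality,

$$m\min_j\tau_j\le\sum_j\mathrm{Cov}(a_j^\top R_t,b_j^\top h_{I,t})\le\big\{\mathrm{Tr}\,\mathrm{Var}(R_t)\cdot\mathrm{Tr}\,\mathrm{Var}(h_{I,t})\big\}^{1/2}.$$

Squaring gives (3).

Let $\beta_i^\top$ be a row of $\beta$. Condition (a) gives $\mathrm{Var}(\beta_i^\top v_t)=\beta_i^\top\mathrm{Cov}(v_t,R_{it})=O(s)$. By (b) and (c), the sample variance of $R_{it}$ is therefore $O_p(s+s^2\sqrt{\ell/T})=O_p(s)$, uniformly in $i$. The sample variances of the controls are uniformly $O_p(1)$.

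Apply (3) to the empirical distribution, with $m=\min\{\lfloor l_ns\rfloor,p\}$. The left side of (2) is then $O_p(1/l_n+s/p)$. This contradicts (2) along any subsequence on which $p/s\to\infty$. Hence $p=O(s)$, and (c) gives $s=o(T^{1/4})$. □

*Proof of Theorem 2.* For $i\in\{S,R\}$, write

$$F(y_i)-(\lambda_g-l_i)D=\{F(y_i)-e^\top y_i\}+\{e^\top y_i-(\lambda_g-l_i)\|e\|^2\}+(\lambda_g-l_i)(\|e\|^2-D).$$

By Lemmas 3 and 4, the absolute value is $\lesssim_pT^{-1/2}+\omega\sigma_i+\omega|\lambda_g-l_i|$. Taking $\varepsilon$ to be a small multiple of $\gamma$ and $L$ large proves (i).

Now let $P\in\mathcal P(s,k,\nu)$. For small $c$, Lemma 3 gives $D\ge1/(2K^2)\ge2L\omega$ with high probability. If both $\lambda$ and $\lambda_g$ belong to $\mathcal C$, then

$$D|\lambda-\lambda_g|\le2L\big(T^{-1/2}+\omega\sigma_i+\omega|\lambda_g-l_i|\big)+L\omega|\lambda-\lambda_g|.$$

By (A.7), $|\lambda_g-l_i|\lesssim_pT^{-1/2}+\sigma_i$. Consequently,

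$$\sup_{\lambda\in\mathcal C}|\lambda-\lambda_g|\lesssim_pT^{-1/2}+\omega\min\{\sigma_S,\sigma_R\}.$$

Part (ii) follows from (A.8), provided that $\omega^2\lesssim T^{-1/2}+\sqrt{\zeta\omega}$. This is clear if $\omega\le2T^{-1/4}$. Otherwise $\omega\le2\zeta^{1/3}$, so $\omega^2\le\sqrt{8\zeta\omega}$. □

*Proof of Theorem 3.* **(i) The two models.** Identify $\mathbb R^2$ with a plane of vectors in $\mathbb R^n$ whose entries sum to zero. Fix $x,z\in(0,1/2]$ and a small $\kappa\in(0,1)$. Set

$$\vartheta=\kappa x,\qquad w=(z+\nu)/2,\qquad a_0=(0,1)^\top,\qquad a_1=(-\sin\vartheta,\cos\vartheta)^\top.$$

Let $f_t\sim\mathcal N(0,I_2)$ and $\epsilon_t\sim\mathcal N(0,I_p)$ be independent. Under model $i\in\{0,1\}$,

$$r_t=(0,w)^\top+f_t,\qquad g_t=f_{1t},\qquad h_t=b\,a_i^\top f_t+\epsilon_t.$$

Here $b=b_\chi+b_\lambda$, with the two terms supported on disjoint blocks of $p'=\lfloor p/2\rfloor$ coordinates. Call $b$ *admissible* if

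$$\|b_\chi\|_0\le k,\qquad \|b_\chi\|\in[x/2,2x],\qquad \|b_\lambda\|_0\le s,\qquad \|b_\lambda\|\in[z/2,2z].$$

For admissible $b$, Assumption A.1 holds because $\|\mathrm{Var}(v_t)\|\le2+\|b\|^2\le4$. Also $C_g=(1,0)^\top$ and $C_h=a_ib^\top$.

In model 0 we have $\chi=0$, $\|e\|=1$ and $\lambda_g=0$. In model 1 we have

$$\chi=-\sin\vartheta\,\frac{b_\chi}{\|b_\chi\|^2},\qquad \|e\|=\cos\vartheta,\qquad \lambda_g=w\tan\vartheta\ge\frac{\kappa x(z+\nu)}2. \tag{A.2}$$

In either model, $\mu-C_g\lambda_g=w'a_i$ with $0\le w'\le z+\nu$. The choice $\lambda_h=\min\{z,w'\}b_\lambda/\|b_\lambda\|^2$ leaves a pricing error of norm at most $\nu$. Both $\chi$ and $\lambda_h$ have norm at most 2. Thus both models belong to $\mathcal P(s,k,\nu)$.

**(ii) The prior.** Draw the two blocks independently, using the same prior in both models. Let $q_0$ be a large constant. For a block with strength and sparsity $(\tau,d)$, equal to $(x,k)$ or $(z,s)$, we use one of two priors.

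*Prior I* is available if $x\tau\le T^{-1/2}$. It sets one fixed coordinate to $\tau$ and the rest to zero.

*Prior II* is available if, for some $m>0$,

$$q_0\le q:=T\tau^2/m^2\le d/8,\qquad x\tau^2\exp(2m^2)\le\zeta. \tag{A.3}$$

Its coordinates are independent. Each equals $\pm m/\sqrt T$ with probability $\pi/2$ apiece and is zero otherwise, where $\pi=q/p'\le1/2$. By Chebyshev's inequality, the support size lies in $[q/2,2q]$ except with probability at most $4/q_0$. Hence $b$ is admissible except with probability at most $8/q_0$.

**(iii) The distance between the mixtures.** The law of $(r_t,g_t)$ is the same in both models. Condition on the $T\times2$ matrix $X$ with rows $f_t^\top$. Except with probability at most $1/T$, we have $\|X\|_{\mathrm F}^2\le4T$. Then $\xi_i=Xa_i/\sqrt T$ satisfies $\|\xi_i\|\le2$ and $\|\xi_0-\xi_1\|\le2\vartheta$.

Given $X$, the time series of different controls are independent under each mixture. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over them. A block with Prior I contributes at most $T\tau^2\vartheta^2\le\kappa^2$.

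Under Prior II, each series has density $1-\pi+\pi\Lambda_i$ relative to $\mathcal N(0,I_T)$, where

$$\Lambda_i(Z)=\cosh(m\xi_i^\top Z)\exp(-m^2\|\xi_i\|^2/2),\qquad \mathrm E\Lambda_i\Lambda_j=\cosh(m^2\xi_i^\top\xi_j).$$

Telescoping gives $\|\xi_0^{\otimes2j}-\xi_1^{\otimes2j}\|\le2j\,4^j\vartheta$. Therefore

$$\mathrm E(\Lambda_0-\Lambda_1)^2=\sum_{j\ge1}\frac{m^{4j}}{(2j)!}\big\|\xi_0^{\otimes2j}-\xi_1^{\otimes2j}\big\|^2\le32\,\vartheta^2m^4\exp(4m^2).$$

Both densities are at least $1/2$, and $p'\ge p/3$. So the block contributes at most

$$p'\pi^2\,\mathrm E(\Lambda_0-\Lambda_1)^2\le96\,\vartheta^2\tau^4\zeta^{-2}\exp(4m^2)\le96\kappa^2.$$

Now condition the prior on admissibility. The total variation distance between the resulting mixtures is at most $14\kappa+1/T+16/q_0$. Choose $\kappa$, $q_0$ and $c$ so that this is at most $\gamma$, recalling that $T\ge c^{-4}$. A test of size $\gamma$ then has average power at most $2\gamma$ against (A.2).

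**(iv) Choice of strengths.** Take $m=1$ and

$$x=\max\Big\{T^{-1/4},\ \min\Big(\sqrt{\tfrac{k}{8T}},\ \tfrac12\zeta^{1/3}\Big)\Big\},\qquad z=\max\Big\{\tfrac1{x\sqrt T},\ \min\Big(\tfrac12,\ \sqrt{\tfrac{s}{8T}},\ \tfrac13\sqrt{\zeta/x}\Big)\Big\}.$$

If a maximum is attained by its first entry, Prior I is available. Otherwise (A.3) holds. Its lower bound on $q$ follows from $Tx^2\ge\sqrt T$ or $Tz^2\ge x^{-2}\ge\omega^{-2}$, once $c$ is small. These choices give $x(z+\nu)\gtrsim\psi_0$, which proves the first assertion.

Now let $p,s,k$ have the order of positive powers of $T$, so that $\log(3p)\lesssim\log T$.

If $\sqrt{k/T}\gtrsim\zeta^{1/3}$, the preceding $x$ already has order $\omega$. Otherwise $(k/T)^{3/2}\lesssim\zeta T^{-\eta}$ for some $\eta>0$. In that case take $m^2=(\eta/4)\log T$ and $x=\max\{T^{-1/4},c'\delta_k\}$, with $c'$ a small constant. If the second entry is larger, then $\sqrt T/m^2\le q\le k/8$ and

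$$x^3\exp(2m^2)\lesssim\zeta T^{-\eta/2}(\log T)^{3/2}.$$

Thus (A.3) holds for large $T$. In all cases $x\asymp\omega\asymp T^{-u}(\log T)^j$ for some $u$ and some $j\in\{0,1/2\}$.

If $s/T\gtrsim\zeta T^u$, then $s/T\gtrsim\zeta/x$, and the preceding formula for $z$ suffices. Otherwise $xs/T\lesssim\zeta T^{-\eta'}$ for some $\eta'>0$. For this block take $m^2=(\eta'/4)\log T$ and

$$z=\max\big\{1/(x\sqrt T),\ c''\min(1,\delta_s)\big\},$$

with $c''$ small. If the second entry is larger, then $q\le s/8$ and $q\gtrsim\min(s,T)/\log T\to\infty$. Also $xz^2\exp(2m^2)\lesssim\zeta T^{-\eta'/2}\log T$, so (A.3) again holds for large $T$. In all cases $x(z+\nu)\gtrsim\psi$. □

*Proof of Theorem 4.* Since $\rho/\omega\to\infty$, Lemma 3 eventually applies for every $\varepsilon$. Since $\delta_s\ge T^{-1/2}$, we have $\rho\to0$. Lemma 4 gives $\|y_b\|=O_p(\nu+\delta_s)$. Together with (4), these facts yield

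$$\widehat\lambda_b-\lambda_g=\|e\|^{-2}e^\top\{y_b-\alpha(l_S,\theta_S)\}+o_p(T^{-1/2}).$$

Condition on $\lambda=(l_S,\theta_S^\top)^\top$, whose norm is at most $2K$. Up to $O_p(T^{-1})$, the leading term is the centered average over fold $b$ of

$$\|e\|^{-2}e^\top(r_t-\mu)\{1-\lambda^\top(v_t-\mathrm Ev_t)\}.$$

These variables are independent, with bounded third moments and a common variance that is bounded above and away from zero. By the Berry–Esseen theorem, the $B$ standardized averages converge to independent standard normals, uniformly in $\lambda$. The common scale cancels from the $t$-statistic, and the conclusions follow.

For Gaussian data, centered third moments vanish. The variance in the theorem is then at least

$$\mathrm{Var}(e^\top r_t)\ge\frac{(e^\top C_g)^2}{\mathrm{Var}(g_t)}\ge K^{-5}.\qquad\square$$

### A.4 Proof of Lemmas

**Lemma 1.** *Under Assumption A.1, $\|C_h\|_{\mathrm F}+\|C_g\|\lesssim1$. On a fold of length $T'$, and for any fixed matrix $H$ with $p$ rows,*

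$$\mathrm E\|NH\|_{\mathrm F}^2\lesssim\|H\|_{\mathrm F}^2/T',\qquad \mathrm E\|N_g\|^2+\mathrm E\|\bar r-\mu\|^2\lesssim1/T'.$$

*If $T'\gtrsim T$ and $\delta_d\le2$, then $\sup_{|\theta|_d\le1}\|N\theta\|\lesssim_p\delta_d$.*

*Proof.* Row $i$ of $\mathrm{Cov}(r_t,v_t)$ has squared norm at most $K\,\mathrm{Var}(r_{it})$. Summing over $i$ gives the first claim.

Center all variables. For a unit vector $\theta$,

$$N\theta=\frac1{T'}\sum_t(r_th_t^\top\theta-C_h\theta)-\bar r\,\bar h^\top\theta.$$

The variables $\|r_t\|$, $\sqrt{T'}\|\bar r\|$, $h_t^\top\theta$ and $\sqrt{T'}\bar h^\top\theta$ have bounded sub-Gaussian norms. For the first two, this follows by summing the sub-exponential norms of the squared coordinates and using the trace bound. Hence $\mathrm E\|N\theta\|^2\lesssim1/T'$. Summing over the columns of $H$ gives the matrix bound. The bounds for $N_g$ and $\bar r$ follow in the same way.

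Apply (A.1) to the first term in the display, and a sub-exponential tail bound to the second. This gives

$$P\big\{\|N\theta\|>C(\sqrt{u/T}+u/T)\big\}\le4\exp(-u).$$

Choose a $1/2$-net of the unit sphere on each support of size $d$. The nets contain at most $(15p/d)^d\le\exp(3T\delta_d^2)$ points in total. Take a union bound, with $u$ a large multiple of $T\delta_d^2\ge1$. The supremum over $d$-sparse unit vectors is at most twice the maximum over the nets, and passing to the convex hull does not increase it. □

**Lemma 2.** *Let Assumption A.1 hold and $\rho^2\ge M^2(T^{-1/2}+\zeta)$. Put $W=(I+\rho^{-2}C_hC_h^\top)^{-1/2}$, so that $\|W\|\le1$ and $\|WC_h\|\le\rho$. With high probability, for all $x$ and $y$,*

$$|x^\top G_\rho y|\le2\|Wx\|\|Wy\|,\qquad y^\top G_\rho y\ge\tfrac29\|Wy\|^2. \tag{A.4}$$

*For each fixed $y$,*

$$|e^\top(y-G_\rho y)|\lesssim_p\Big(\frac1{\rho\sqrt T}+\frac\zeta{\rho^2}\Big)\|Wy\|. \tag{A.5}$$

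*Proof.* Let $Q_0=\rho^{-2}C_hN^{(2)\top}$ and $Q=\rho^{-2}N^{(1)}\widehat C_h^{(2)\top}$. The matrix inverted in $G_\rho$ is $W^{-2}+Q_0+Q$. By Lemma 1 and independence of the folds,

$$\mathrm E\|Q_0\|_{\mathrm F}^2+\mathrm E\|Q\|_{\mathrm F}^2\lesssim\rho^{-4}(T^{-1}+\zeta^2)\le M^{-4}.$$

Thus $\|Q_0\|,\|Q\|\le1/4$ with high probability. On this event, $G_\rho=W(I+E)^{-1}W$, where $E=W(Q_0+Q)W$ has norm at most $1/2$. This gives the first part of (A.4). For the second, put $a=(I+E)^{-1}Wy$. Then

$$y^\top G_\rho y=a^\top(I+E)a\ge\tfrac12\|a\|^2\ge\tfrac29\|Wy\|^2.$$

Since $e^\top C_h=0$, we have $e^\top G_\rho^{-1}=e^\top+e^\top Q$. Therefore $e^\top(y-G_\rho y)=e^\top QG_\rho y$.

Define $G_*=(W^{-2}+Q_0)^{-1}$, which depends only on fold 2. As above, $\|G_*\|\le2$ and $\|W^{-1}G_*y\|\le2\|Wy\|$. The identity $(I+QG_*)QG_\rho=QG_*$, with $\|QG_*\|\le1/2$, gives

$$\|QG_\rho y\|\le2\rho^{-2}\|N^{(1)}b\|,\qquad b=\widehat C_h^{(2)\top}G_*y.$$

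The vector $b$ is independent of $N^{(1)}$, and

$$\|b\|\le2\big(\rho+\|N^{(2)}\|_{\mathrm F}\big)\|Wy\|\lesssim_p\big(\rho+\sqrt{p/T}\big)\|Wy\|.$$

Applying Lemma 1 conditionally on fold 2, and using $\|e\|\le\|C_g\|\lesssim1$, proves (A.5). □

**Lemma 3.** *Let $P\in\mathcal M(k)$ and $\rho\ge M\omega$. If $y$ is independent of the folds that define $F$, then*

$$|F(y)-e^\top y|\lesssim_p\rho\|y\|.$$

*Moreover, $\big|D-\|e\|^2\big|\lesssim_p\rho$.*

*Proof.* Condition on $y$. Suppose first that $\zeta^{1/3}\le\delta_k$. Then $\zeta\le1$ and $\rho\ge M(T^{-1/4}+\zeta^{1/3})$, so Lemma 2 applies. We have

$$\|W(\widehat C_g^{(1)}-e)\|=\|W(C_h\chi+N_g^{(1)})\|\lesssim_p\rho.$$

By (A.4) and (A.5), the error is $\lesssim_p\{\rho+1/(\rho\sqrt T)+\zeta/\rho^2\}\|y\|\lesssim\rho\|y\|$.

In the other case, $\rho\ge M(T^{-1/4}+\delta_k)$. By Lemma 1, with high probability

$$\sup_{|\theta|_k\le1}\|N^{(0)}\theta\|\le\rho/4,\qquad \|N_g^{(0)}\|\le\rho.$$

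Condition on a realization of fold 0 with these properties. Comparing $\theta_j$ with zero gives $\|u_j\|\le\|w_j\|$ and $|\theta_j|_k\le\|w_j\|/\rho$. Perturbing $\theta_j$ in the directions $\pm\chi$ gives

$$|u_j^\top\widehat C_h^{(0)}\chi|\le\rho^2|\theta_j|_k|\chi|_k\le K\rho\|w_j\|.$$

Because $\widehat C_g^{(0)}-e=\widehat C_h^{(0)}\chi+N_g^{(0)}-N^{(0)}\chi$, it follows that

$$|(\widehat C_g^{(0)}-e)^\top u_j|\lesssim\rho\|w_j\|. \tag{A.6}$$

The vector $\theta_j$ is independent of piece $j$, so Lemma 1 gives

$$\mathrm E\|N^{(j)}\theta_j\|\lesssim\frac j{\rho\sqrt T}\,\mathrm E\|w_j\|.$$

Now $w_{j+1}=N^{(0)}\theta_j-N^{(j)}\theta_j$, where $\|N^{(0)}\theta_j\|\le\|w_j\|/4$. Also $j/(\rho\sqrt T)\le JT^{-1/4}/M\lesssim1/M$. For large $M$ we therefore obtain $\mathrm E\|w_{j+1}\|\le\frac12\mathrm E\|w_j\|$.

By (5), $w_j=u_j+w_{j+1}+\widehat C_h^{(j)}\theta_j$. Summing over $j$ and using $e^\top C_h=0$,

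$$F(y)-e^\top y=\sum_{j\le J}(\widehat C_g^{(0)}-e)^\top u_j-\sum_{j\le J}e^\top N^{(j)}\theta_j-e^\top w_{J+1}.$$

With (A.6), this yields

$$\mathrm E|F(y)-e^\top y|\lesssim\|y\|\Big\{\sum_{j\ge1}2^{-j}\Big(\rho+\frac j{\rho\sqrt T}\Big)+\frac1T\Big\}\lesssim\rho\|y\|.$$

Markov's inequality proves the first claim. The claim about $D$ follows from the first, Lemma 1 and $e^\top C_g=\|e\|^2$. □

**Lemma 4.** *For $P\in\mathcal M(k)$ and $i\in\{S,R\}$,*

$$\|y_i\|\lesssim_p\sigma_i,\qquad \big|e^\top y_i-(\lambda_g-l_i)\|e\|^2\big|\lesssim_pT^{-1/2}+\omega\sigma_i. \tag{A.7}$$

*If $P\in\mathcal P(s,k,\nu)$, then also*

$$\sigma_S\lesssim_p\nu+\min\{1,\delta_s\},\qquad \sigma_R\lesssim_p\nu+\omega+\sqrt{\zeta/\omega}. \tag{A.8}$$

*Proof.* **(i) Selection.** The loadings $(l_S,\theta_S)$ are bounded and independent of the third fold. Hence $\|y_S-\alpha(l_S,\theta_S)\|\lesssim_pT^{-1/2}$, and (4) gives (A.7).

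On $\mathcal P(s,k,\nu)$ we always have $\|\alpha(l_S,\theta_S)\|\lesssim1$, so it remains to treat $\delta_s\le1$. Choose a grid point $d\in[s,2s]$. Then $\delta_d\le\sqrt2\,\delta_s$, and $(\lambda_g,\lambda_h)$ is feasible. By Lemma 1, the sample criterion differs from $\|\alpha(l,\theta)\|$ by $\lesssim_p\delta_s$, uniformly on the feasible set. The candidate for this $d$ thus has population pricing error $\lesssim_p\nu+\delta_s$.

There are $O(\log(3p))$ candidates, all bounded. Summing second moments shows that their largest evaluation error on the second fold is $\lesssim_p\delta_1\le\delta_s$. This proves the bound on $\sigma_S$.

**(ii) Ridge.** Lemma 2 applies with $\rho'$ in place of $\rho$. By (A.4), with high probability $\sigma_R\asymp\|Wy_0\|$ and $\|y_R\|\le2\|Wy_0\|$. Since $1/(\rho'\sqrt T)+\zeta/\rho'^2\lesssim\omega$, (A.5) gives $|e^\top(y_R-y_0)|\lesssim_p\omega\sigma_R$. Also $\|y_0-\alpha(l_R,0)\|\lesssim_pT^{-1/2}$. Together with (4), these bounds prove (A.7).

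On $\mathcal P(s,k,\nu)$ we have $\|\mu\|\lesssim1$ and $\|e\|\ge1/K$, so Lemma 3 gives $|l_R-\lambda_g|\lesssim_p\omega$. Hence $\|y_0-C_h\lambda_h\|\lesssim_p\nu+\omega$. Finally, $\|WC_h\lambda_h\|\le K\rho'$. Therefore $\sigma_R\lesssim_p\nu+\omega+\rho'$, which proves (A.8). □

**Remark.** Two restrictions in Theorem 2 can be relaxed.

First, $C_h^\top e=0$ may be replaced by $\|C_h^\top e\|\lesssim T^{-1/2}\|e\|$, which is useful when $p\ge n$. Project the columns of $C_h$ orthogonally to $e$, and redefine $C_g$ through (1). Both change by $O(T^{-1/2})$ in operator norm, so Lemma 1 still holds for the modified matrices. The rest of the proof uses only Lemma 1 and independence of the folds.

Second, suppose that $p$ is at most a small multiple of $T$. With high probability, the sample covariance of $h_t$ on one fold is then within a factor of two of $\mathrm{Var}(h_t)$ in the positive semidefinite order (Vershynin, 2018, Theorem 4.6.1). Whiten $h_t$ with this estimate. Theorem 2 with $s=k=p$ and a larger $K$ then needs no condition on $\mathrm{Var}(h_t)$, provided that the bounds on $\|\chi\|$ and $\|\lambda_h\|$ are replaced by bounds on $\mathrm{Var}(\chi^\top h_t)$ and $\mathrm{Var}(\lambda_h^\top h_t)$.
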